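# ON THE NUMBER OF PARAMETERS OF PIECEWISE SMOOTH RECURRENT ALGORITHMS FOR LINEAR EQUATIONS AND TWO-SIDED INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consistent infinite system of linear equations in $n\ge2$ unknowns is presented one equation at a time and is to be satisfied within a tolerance $\varepsilon$. For bounded coefficient vectors, Yakubovich gave a finitely convergent algorithm that stores only the current approximation. We prove that without boundedness an algorithm with piecewise $C^2$ updates must store $\lfloor (n+1)^2/4\rfloor$ real numbers, and that this many suffice. The same threshold holds for the exact solution of random equations by piecewise analytic algorithms. For semialgebraic algorithms and bounded coefficients, it is the threshold for a number of violations bounded independently of $\varepsilon$. We also find the threshold exactly when the coefficient vectors are confined to a connected analytic conic manifold spanning the space.

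**1°.** Let $V=\mathbb R^n$, $n\ge2$, and let the inequalities

$$|(x,c_j)+\gamma_j|<\varepsilon\qquad(j=1,2,\dots)\tag{1}$$

be presented one at a time. We assume throughout that $\gamma_j=-(x_*,c_j)$ for an unknown $x_*\in V$.

Yakubovich ((¹), Theorem 4) showed that, if $|c_j|\le\chi$, projection onto the central plane of each violated inequality makes at most $|x_1-x_*|^2\chi^2\varepsilon^{-2}$ corrections. This algorithm stores only the current vector, while some other algorithms of (¹) carry one additional parameter. We ask how many parameters are needed to remove the hypothesis $|c_j|\le\chi$, or to make the estimate independent of $|x_1-x_*|/\varepsilon$.

The vectors $c_j$ belong to a known set $M$. We assume that $M$ is a connected embedded real-analytic submanifold of $V\setminus\{0\}$ of dimension $d$, that it spans $V$, and that $\lambda M=M$ for $\lambda>0$. Thus $2\le d\le n$. The main case is $M=V\setminus\{0\}$. Put

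$$\nu=\max_{2\le i\le d}i(n+1-i)=\begin{cases}d(n+1-d),&2d\le n+1,\\ \lfloor (n+1)^2/4\rfloor,&2d>n+1.\end{cases}\tag{2}$$

An **algorithm with $N$ parameters** has a fixed initial state $s_1$ and is given by

$$s_{j+1}=f_j(s_j,c_j,\gamma_j)\in\mathbb R^N,\qquad x_j=g_j(s_j)\in V,\tag{3}$$

where $f_j,g_j$ are Borel maps. Only what is carried from one step to the next is counted. A **violation** is a step at which $\eta_j=(x_j,c_j)+\gamma_j$ satisfies $|\eta_j|\ge\varepsilon$. Finite convergence means that there are finitely many violations and $x_j$ is eventually constant.

Some regularity must be required, since a Borel map can pack any finite list of real numbers into one. A map is **piecewise smooth** (**piecewise analytic**) if its domain is a countable union of Borel sets, on each of which it agrees with a $C^2$ (analytic) map defined on an open neighborhood of that set. These classes are closed under composition. They contain the arithmetic operations, comparisons, roots, exponentials and the integer part. An algorithm is called piecewise smooth or piecewise analytic if all its $f_j$ are. No such condition is placed on the $g_j$.

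With $\nu$ parameters, elimination makes at most $n$ corrections (Theorem 1). Our results are that, with $N<\nu$ parameters:

- a piecewise analytic algorithm, for almost all data, never finds even one coordinate of $x_*$ exactly (Theorem 2);
- a piecewise smooth algorithm can be forced into infinitely many violations if $|c_j|$ may grow without bound, however slowly (Theorem 3);
- for semialgebraic $M$ and $|c_j|<1$, the worst-case number of violations of a semialgebraic algorithm tends to infinity as $\varepsilon\to0$ (Theorem 4).

Elimination in about $n^2/4$ cells is classical; see (²) and Remark 1.1 of (³). For random equations over the field of two elements, Raz (³) proved that one needs $n^2/25$ bits or exponentially many equations; for later developments see (⁴,⁵). Over the reals, (⁶) gives a quadratic bound on the number of bits for one pass through a finite system. The papers (⁷,⁸) bound from below the number of Gaussian equations needed with quadratically many bits, and (⁸) obtains the order $n\log(1/\varepsilon)$. Bounds on bits do not apply to (3), where the state contains exact real numbers and may also encode arbitrarily many bits.

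Lower bounds on the number of real parameters are known for smooth distributed computation (⁹) and for reproducing the ridge regression estimate after every observation (¹⁰). There the required answer is a prescribed function of the data. Here the algorithm may discard equations, combine them nonlinearly, and wait for new ones indefinitely. To our knowledge, the exact threshold has not been obtained under these conditions.

We use two known ideas. Parameters are counted by ranks of differentials, as in (⁹). To a state we attach a space of known linear forms, whose dimension grows by at most one per step, as in (³). The exact value (2) comes from Lemma 3.

**2°. Families of subspaces.** By (2) we can fix integers $k,q$ with

$$k+q=n,\qquad 1\le q\le d-1,\qquad k(q+1)=\nu.$$

Angle brackets denote linear span. The tangent space $T_cM\subset V$ contains $c$, because $M$ is a cone. For a subspace $L$, let $\Gamma(L)$ be the Grassmann manifold of $k$-dimensional subspaces $K\supset L$. It is connected, and its tangent space at $K$ is $\operatorname{Hom}(K/L,V/K)$.

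We repeatedly use the following consequence of the identity theorem.

(R) *If a matrix depends analytically on a point of a connected analytic manifold and has rank at least $\rho$ somewhere, then it has rank at least $\rho$ on a dense open set of full measure.*

Subspaces enter such matrices through their orthogonal projectors. In particular, every nonempty open subset of $M$ spans $V$.

Call a subspace $L$ of dimension $l<k$ **admissible** if $\dim(L+T_cM)\ge l+q+1$ for some $c\in M$. The zero subspace is admissible, since $d\ge q+1$.

**Lemma 1.** *Let $L$ be admissible and $p=k-l$. For $b=(b_1,\dots,b_p)$ in a dense open subset of $M^p$, the space $K(b)=L+\langle b_1,\dots,b_p\rangle$ satisfies*

$$\dim K(b)=k,\qquad K(b)+T_{b_i}M=V\quad(i=1,\dots,p).\tag{4}$$

*On this subset, $b\mapsto K(b)$ is an open map into $\Gamma(L)$.*

**Proof.** By (R), it suffices to satisfy each condition in (4) separately at one point. The first can be satisfied because $M$ spans $V$.

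Choose $b_1$ so that $L+T_{b_1}M$ has codimension at most $n-(l+q+1)=p-1$. This space can be completed to $V$ by vectors $b_2,\dots,b_p\in M$. This gives the condition for $i=1$, and the other indices follow by symmetry.

Under (4), the $b_i$ form a basis of $K/L$, and their variations $\delta b_i\in T_{b_i}M$ take arbitrary values modulo $K$. Hence the map is a submersion. ∎

**Lemma 2.** *For a dense set of $K\in\Gamma(0)$, every proper subspace of $K$ is admissible.*

**Proof.** Take $b_1,\dots,b_k$ from Lemma 1 with $L=0$, and let $K_0$ be their span. By (4), choose complements $Q_i\subset T_{b_i}M$ of $K_0$ in $V$. If $K$ is complementary to $Q_i$, let $b_i(K)$ be the projection of $b_i$ onto $K$ along $Q_i$. Since $b_i\in T_{b_i}M$, we have $b_i(K)\in K\cap T_{b_i}M$.

The graphs of linear maps $K_0\to K_0^\perp$ form a dense chart of $\Gamma(0)$. In this chart the $b_i(K)$ are rational functions, and $b_i(K_0)=b_i$. So for a dense set of $K$, all the $Q_i$ are complementary to $K$ and the $b_i(K)$ form a basis of $K$.

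Let $L$ be a proper subspace of such a $K$. Choose $i$ with $b_i(K)\notin L$. Then $L+T_{b_i}M$ contains the direct sum $L\oplus\langle b_i(K)\rangle\oplus Q_i$, which has dimension $\dim L+1+q$. ∎

Let $L(u)$ be a $C^1$ family of subspaces of constant dimension $l\le k$, with $u$ in a manifold $U$. For $K\in\Gamma(L(u))$ define

$$D_K:T_uU\to\operatorname{Hom}(L(u),V/K),\qquad (D_Kv)\,\ell(u)=\partial_v\ell \bmod K,$$

where $\ell(\cdot)$ is any local $C^1$ section of the family. This is well defined, because a section vanishing at $u$ has its derivative there in $L(u)$. Call the pair $(u,K)$ **regular** if $D_K$ is surjective.

For $l=0$ every pair is regular. For $l=k$, regularity means that the differential of $u\mapsto L(u)$ has rank $kq$. The next lemma shows that a regular pair still exists after an equation is received and any part of the information is forgotten.

**Lemma 3.** *Suppose that $L(u)$ has dimension $l<k$ and has a regular pair. Let $C\subset M$ be nonempty and open. Then every $C^1$ family $L'(u,c)\subset L(u)+\langle c\rangle$ of constant dimension on $U\times C$ has a regular pair.*

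**Proof.** Put $p=k-l$ and consider

$$P(u,w)=L(u)+\langle w_1,\dots,w_p\rangle,\qquad w\in V^p,$$

on the open set where this space has dimension $k$. For $K=P(u,w)$, identify $\operatorname{Hom}(K,V/K)$ with $\operatorname{Hom}(L(u),V/K)\oplus(V/K)^p$. The differential of $P$ becomes

$$(v,\delta w)\mapsto(D_Kv,\ \delta w\bmod K).$$

Thus $P$ is a submersion exactly where $(u,K)$ is regular. The spaces $K$ that occur in regular pairs therefore fill a nonempty open subset of $\Gamma(0)$. By Lemma 2, there is a regular pair whose $L(u)$ is admissible. Fix this $u$.

For fixed $u$, regularity is an analytic rank condition on $K$. By (R), it holds on a dense open subset of $\Gamma(L(u))$. Lemma 1 now gives $b\in M^p$ satisfying (4) such that $b_1\in C$ and $(u,K(b))$ is regular. Write $K=K(b)$.

Near $(u,b_1)$, the family $L^+=L+\langle c\rangle$ has dimension $l+1$. Its map $D_K$ is

$$(v,\delta c)\mapsto(D_Kv,\ \delta c\bmod K)\in\operatorname{Hom}(L(u),V/K)\oplus V/K.$$

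This map is surjective, because $K+T_{b_1}M=V$.

Sections of $L'$ are sections of $L^+$. Hence the map $D_K$ of $L'$ is that of $L^+$ followed by the surjective restriction $\operatorname{Hom}(L^+,V/K)\to\operatorname{Hom}(L',V/K)$. So $((u,b_1),K)$ is regular for $L'$. ∎

**3°. The rank of the state.** We now regard the solution as a variable $z$. A **box** is a product $U_m=B\times C_1\times\dots\times C_m$ of nonempty connected open sets $B\subset V$, $C_t\subset M$. Write $U_t=B\times C_1\times\dots\times C_t$. Points of $U_t$ are denoted by $h=(z,c_1,\dots,c_t)$, and tangent vectors by $v=(\delta z,\delta c_1,\dots,\delta c_t)$. A function on $U_{t-1}$ is also regarded as a function on $U_t$. The symbol $\partial_c$ denotes the differential in all the $c_i$ with $z$ fixed.

**Lemma 4.** *Let $S_t$, $0\le t\le m$, be $C^2$ maps of $U_t$ into Euclidean spaces. Suppose that $S_0$ is constant, that $\operatorname{rank}dS_t<\nu$ everywhere for $t<m$, and that for $1\le t\le m$*

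$$dS_{t-1}v=0,\quad\delta c_t=0,\quad(\delta z,c_t)=0\quad\Longrightarrow\quad dS_tv=0.\tag{5}$$

*Then for every nonzero $e\in V$ there are $h\in U_m$ and $v\in\ker dS_m(h)$ with $(e,\delta z)\ne0$.*

**Proof.** Ranks are lower semicontinuous. We may therefore shrink the box so that all the $dS_t$ and $\partial_cS_t$ have constant rank. Put

$$L_t(h)=\{\delta z:\ v\in\ker dS_t(h)\}^\perp\subset V.$$

This is a $C^1$ family of subspaces of constant dimension

$$l_t=\operatorname{rank}dS_t-\operatorname{rank}\partial_cS_t,$$

and $L_0=0$. We establish two properties of these families. The first is

$$L_t\subset L_{t-1}+\langle c_t\rangle.\tag{6}$$

Let $\delta z$ be orthogonal to the right-hand side. It is the first component of a vector in $\ker dS_{t-1}$. Extend this vector by $\delta c_t=0$. By (5) it then lies in $\ker dS_t$, so $\delta z\perp L_t$.

The second property is

$$\operatorname{rank}dS_t\ge l_t+\operatorname{rank}\partial_cL_t.\tag{7}$$

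The map $\Psi(h)=(z,S_t(h))$ has constant rank. By the rank theorem, it maps a neighborhood of any point submersively onto a submanifold $W$. In this neighborhood

$$L_t(h)^\perp=\{\delta z:\ (\delta z,0)\in T_{\Psi(h)}W\}.$$

So $L_t$ is constant on the local fibers of $\Psi$. Their tangent spaces are $\{0\}\times\ker\partial_cS_t$. Hence $\ker\partial_cS_t\subset\ker\partial_cL_t$, which gives (7).

Now fix $z$ and regard $L_t$ as a family on $C_1\times\dots\times C_t$. The family $L_0$ has a regular pair and dimension less than $k$. Suppose the same holds for $L_{t-1}$. By (6) and Lemma 3, $l_t\le k$ and $L_t$ has a regular pair. If $l_t=k$, then (7) gives

$$\operatorname{rank}dS_t\ge k+kq=\nu,$$

which is excluded for $t<m$. The induction therefore continues up to $m$, and $L_m$ has a regular pair $(u,K)$.

If the conclusion were false, the constant vector $e$ would be a section of $L_m$. Every map in the image of $D_K$ would then vanish on $e$. This contradicts surjectivity, since $\dim V/K=q\ge1$. ∎

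**4°. Elimination.** We first check that the classical method fits into exactly $\nu$ parameters.

**Theorem 1.** *There is a piecewise analytic algorithm with $\nu$ parameters that changes its state only at violations and has at most $n$ violations, for all $x_*\in V$ and all sequences $c_j\in M$. If $M$ is semialgebraic, its maps can be taken semialgebraic in all arguments, including $\varepsilon$.*

**Proof.** The algorithm keeps an affine subspace $A$, initially $V$. The vector $x_j$ is the point of $A$ nearest to the origin. At a violation, $A$ is intersected with the plane $(x,c_j)+\gamma_j=0$. This retains $x_*$ and removes $x_j$, so the codimension $l$ of $A$ increases by one. Hence there are at most $n$ violations.

While $l\le n+1-d$, store the $l$ equations themselves, normalized by $|c_j|=1$. The unit vectors of $M$ form an analytic manifold of dimension $d-1$. In local coordinates this takes $ld\le\nu$ numbers.

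For $l>n+1-d$, store $l$ of the coordinates on $A$ as affine functions of the other $n-l$. This takes $l(n+1-l)\le\nu$ numbers. (For $l=n$ we use $\nu\ge2(n-1)\ge n$.)

The value of $l$, the charts and the chosen coordinates form a label from a countable set. There are infinitely many disjoint open cubes in $\mathbb R^\nu$, each analytically and semialgebraically diffeomorphic to $\mathbb R^\nu$. The choice of cube records the label at no cost. Taking the first suitable chart and the first nonzero minor at each step makes the transitions piecewise analytic.

If $M$ is semialgebraic, use a finite decomposition into semialgebraic analytic cells in place of the charts. Then there are finitely many labels, and all maps are semialgebraic. ∎

**Remark.** For $M=V\setminus\{0\}$, the state can be given the form used in (¹), namely $x_j$ together with additional parameters. After the first correction $x_j\ne0$, and $A-x_j$ is an $(n-l)$-dimensional subspace of $x_j^\perp$. It is described by

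$$(l-1)(n-l)\le\lfloor(n-1)^2/4\rfloor=\nu-n$$

numbers, which for $n\ge3$ also absorb the label. For $n=2$ no label is needed: $l=0$ is recognized by $x_j=0$, and no violation follows the second one.

**5°. Equations** $(x,c_j)+\gamma_j=0$. Suppose the preceding algorithm makes a correction whenever $\eta_j\ne0$. By (R), while $x_j\ne x_*$ almost every $c_j$ causes a correction. So $x_{n+1}=x_*$ for almost all data. With one parameter fewer, no number of equations suffices.

**Theorem 2.** *Let (3) be a piecewise smooth algorithm with $N<\nu$. Let $m\ge1$, $e\in V\setminus\{0\}$, and let $G$ be any real Borel function on $\mathbb R^N\times M\times\mathbb R$. Then the set of $(x_*,c_1,\dots,c_m)\in V\times M^m$ for which*

$$G(s_m,c_m,\gamma_m)=(e,x_*)$$

*is meager. If the algorithm is piecewise analytic, this set also has measure zero.*

**Proof.** We prove both assertions together. "Small" means meager for the first and of measure zero for the second.

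Choose one piece of each of $f_1,\dots,f_{m-1}$, and let $F_t$ be the corresponding maps on open sets. There are countably many such choices. Put

$$S_0=s_1,\qquad S_t=F_t\bigl(S_{t-1},c_t,-(z,c_t)\bigr)\quad(0<t<m),\qquad S_m=\bigl(S_{m-1},c_m,-(z,c_m)\bigr).$$

These maps are all defined on an open subset of $V\times M^m$ and satisfy (5). It suffices to prove that the Borel set $E=\{G(S_m)=(e,z)\}$ is small.

Outside a small set, the ranks of the maps $S_m$ and $h\mapsto(S_m(h),(e,z))$ are locally constant. This follows from semicontinuity in the smooth case and from (R) in the analytic case. On a box where both ranks are constant, Lemma 4 shows that they are $\rho$ and $\rho+1$ for some $\rho$.

By the rank theorem, there are local coordinates $y_1,y_2,\dots$ in which $S_m$ depends only on $y_1,\dots,y_\rho$, while $(e,z)=y_{\rho+1}$. The set $E$ meets each line parallel to the $y_{\rho+1}$-axis at most once. It is therefore small in this neighborhood, by the Kuratowski–Ulam theorem or by Fubini's theorem. Countably many such neighborhoods cover the set where the ranks are locally constant. ∎

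The quantity $(e,x_{m+1})$ is a Borel function of $(s_m,c_m,\gamma_m)$. Suppose that $(x_*,c_1,\dots,c_m)$ has a density on $V\times M^m$ for every $m$. Then, with probability one, a piecewise analytic algorithm with $N<\nu$ never outputs any coordinate of $x_*$ exactly.

**6°. Inequalities with unbounded coefficients,** $|c_j|\le\chi_j$.

**Theorem 3.** *Let $\varepsilon>0$, let $\chi_j>0$ be an unbounded sequence, and let $B\subset V$ be an open ball. For every piecewise smooth algorithm with $N<\nu$ there are $x_*\in B$ and $c_j\in M$, $|c_j|\le\chi_j$, on which it has infinitely many violations.*

**Proof.** Fix an infinite set $J$ of indices along which $\chi_j\to\infty$, and put $M_1=\{b\in M:|b|<1\}$. A *schedule* is a finite sequence $1=j_1<\dots<j_m$. Given a schedule and a tuple $(x_*,b_1,\dots,b_m)$, present the inequalities with

$$c_j=\chi_jb_i\qquad(j_i\le j<j_{i+1}),$$

prolonging the last block indefinitely.

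Put $\beta_i=-(x_*,b_i)$. The steps of a finite block combine into one piecewise smooth map of $(s_{j_i},b_i,\beta_i)$. For $j\ge j_m$, each $x_j$ is a Borel function of $(s_{j_m},b_m,\beta_m)$. So is the limit of $x_j$ along $J$, taken as zero where it does not exist. By Theorem 2, applied to the combined steps, the tuples for which $x_j\to x_*$ along $J$ form a meager set. Call these tuples exceptional for the schedule.

There are countably many schedules. By Baire's theorem in $B\times M_1^{\mathbb N}$, we can choose $x_*,a_1,a_2,\dots$ with two properties:

- every tail of the sequence $a_i$ spans $V$;
- no tuple $(x_*,a_{i_1},\dots,a_{i_m})$ with $i_1<\dots<i_m$ is exceptional for any schedule.

Start with $j_1=1$, $b_1=a_1$, and suppose that $m$ blocks have been chosen. If the last one is prolonged, $x_j$ does not tend to $x_*$ along $J$. So there is an infinite $J'\subset J$ along which $|x_j-x_*|$ is bounded away from zero and $(x_j-x_*)/|x_j-x_*|$ tends to a unit vector $w$.

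Take for $b_{m+1}$ a term of the sequence $a_i$ that comes after those already used and is not orthogonal to $w$. Then $\chi_j|(x_j-x_*,b_{m+1})|\to\infty$ along $J'$. Choose $j_{m+1}>j_m$ at which this quantity is at least $\varepsilon$. The vector $x_{j_{m+1}}$ depends only on the earlier inequalities, so step $j_{m+1}$ is a violation. Repeating the construction gives infinitely many violations. ∎

By Theorems 1 and 3, *a piecewise smooth algorithm that is finitely convergent for all consistent systems (1) with $c_j\in M$ exists if and only if $N\ge\nu$*. For $M=V\setminus\{0\}$, the Remark shows that the least number of additional parameters is exactly $\lfloor(n-1)^2/4\rfloor$.

**7°. Inequalities with bounded coefficients,** $|c_j|<1$. Here the algorithm of (¹) is finitely convergent with $N=n$. We show that, among semialgebraic algorithms, its estimate cannot be freed from $\varepsilon$ with fewer than $\nu$ parameters.

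We use Puiseux's theorem with parameters (cf. (¹¹)) in the following form.\* *Let $F(w,\varepsilon)$ be semialgebraic, with $w$ in a nonempty open subset of a Euclidean space and $0<\varepsilon<1$. Then there are a nonempty open set $U$, a number $\tau_0>0$, and integers $a\ge0$, $\mu\ge1$ such that $\tau^aF(w,\tau^\mu)$ extends analytically from $U\times(0,\tau_0)$ to $U\times(-\tau_0,\tau_0)$.*

**Theorem 4.** *Let $M$ be semialgebraic and $N<\nu$. Let the maps $f_j,g_j$ depend also on $\varepsilon\in(0,1)$ and be semialgebraic in all their arguments. Then for every $r$ there are $x_*\in V$ and $c_1,\dots,c_r\in M$, all of norm less than one, such that the first $r$ steps are violations for all sufficiently small $\varepsilon$.*

**Proof.** Linear projections give semialgebraic analytic local charts on $M$. Apply Puiseux's theorem, in such charts inside the unit ball, to the states, the outputs and the indicators of violation at the first $r$ steps. We obtain a box $U_r$ on which, with $\varepsilon=\tau^\mu$, all these functions are analytic for $0<\tau<\tau_0$ and have at worst poles at $\tau=0$. In particular, the indicators are constant. Suppose that the indicator at some step $m+1\le r$ is zero. We shall derive a contradiction with Lemma 4.

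The vector $x_{m+1}(h,\tau)$ does not depend on $c_{m+1}$, and $C_{m+1}$ spans $V$. Hence $x_{m+1}(h,\tau)\to z$ as $\tau\to0$. It follows that this function extends analytically to $\tau=0$, and so

$$dx_{m+1}\to dz\qquad(\tau\to0).\tag{8}$$

All differentials here are taken with $\tau$ fixed.

Put $S_t(h,\tau)=s_{t+1}$ for $0\le t\le m$, and let $\rho_t\le N$ be the largest rank of $dS_t$. Choose $\rho_t$ rows of $\tau^adS_t$ whose exterior product is not identically zero. Divide this product by the highest power of $\tau$ that divides it. After shrinking the box and $\tau_0$, the quotient vanishes nowhere.

Consequently $dS_t$ has constant rank for $\tau>0$, and $H_t(h,\tau)=\ker dS_t$ extends analytically to $\tau=0$ as a distribution of codimension $\rho_t$. (For $\rho_t=0$ this is trivial.) It is involutive for $\tau>0$, hence also for $\tau=0$. By Frobenius' theorem, on a smaller box $H_t(h,0)=\ker dS_t^0(h)$ for analytic maps $S_t^0$ of rank $\rho_t<\nu$. The map $S_0^0$ is constant.

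For $\tau>0$, the output $x_{m+1}$ is constant on the fibers of $S_m$, so its differential vanishes on $H_m$. By (8),

$$\delta z=0\qquad\text{for all }v\in H_m(h,0).\tag{9}$$

Shrink the box so that the projection $v\mapsto\delta z$ has constant rank on each $H_t(h,0)$. Replace $m$ by the least index for which (9) holds. This index is positive, since $H_0=V$.

It remains to verify (5) for the maps $S_t^0$. For $1\le t\le m$, the projection of $H_{t-1}(h,0)$ is nonzero, and every nonempty open subset of $C_t$ spans $V$. We may thus shrink once more so that the functional $v\mapsto(\delta z,c_t)$ is nonzero on $H_{t-1}(h,\tau)$ for all $h$ and $0\le\tau<\tau_0$. The spaces

$$H_t'=\{(v,0):\ v\in H_{t-1},\ (\delta z,c_t)=0\}$$

then have constant dimension and are continuous up to $\tau=0$.

For $\tau>0$, the $H'_t$ are the tangent spaces to the fibers of the constant-rank map $(S_{t-1},c_t,(z,c_t))$. By (3), $S_t$ is constant on these fibers. Hence $H_t'\subset H_t$ for $\tau>0$, and by continuity also for $\tau=0$. This is (5), and (9) now contradicts Lemma 4. ∎

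**Remark.** Suppose a semialgebraic algorithm is given for one fixed tolerance $\varepsilon_0$. Apply Theorem 4 to the maps $f_j(s,c,\gamma\varepsilon_0/\varepsilon)$ and $(\varepsilon/\varepsilon_0)g_j(s)$. It follows that, for $N<\nu$, the number of violations has no bound independent of $|x_*|$. For $N=\nu$, Theorem 1 gives the bound $n$.

**8°.** Formula (2) also covers structured systems. Let $x$ be the coefficient vector of a polynomial of degree at most $l$ in $p$ variables, where $l\ge2$, so that $n=\binom{p+l}{p}$. Let each equation give the value of the polynomial at a point. Then $M$ consists of the positive multiples of the vectors of monomials, $d=p+1$, and

$$\nu=(p+1)(n-p).$$

Thus a piecewise analytic algorithm that recovers a random polynomial exactly from random nodes, in the sense of item 5°, needs as many parameters as it takes to store $n-p$ nodes with their values. This remains so however many nodes it is shown.

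The proof of Lemma 4 uses second derivatives. We do not know whether Theorem 3 holds for merely continuous $f_j$. Theorem 4 is proved only for semialgebraic algorithms, which excludes unrestricted use of the integer part, and it gives no rate of growth in $1/\varepsilon$.

---

\* Each component of $F$ is a root of a square-free polynomial whose coefficients are polynomials in $(w,\varepsilon)$. It is also continuous off the zero set of some nonzero polynomial. Write the product of these last polynomials, the leading coefficients and the discriminants as $\varepsilon^b\Delta(w,\varepsilon)$, where $\Delta(w_0,0)\ne0$ for some $w_0$ in the domain. Near $(w_0,0)$, the complex roots are unramified off $\varepsilon=0$ and grow at most like a power of $1/|\varepsilon|$. After a substitution $\varepsilon=\tau^\mu$ they are therefore single-valued, with at worst poles on $\tau=0$. By continuity, each component of $F$ follows one root.

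## CITED LITERATURE

1. V. A. Yakubovich, Recurrent finitely convergent algorithms for solving systems of inequalities, *Dokl. Akad. Nauk SSSR*, **166**, No. 6 (1966).
2. E. W. Purcell, The vector method of solving simultaneous linear equations, *J. Math. and Phys.*, **32** (1953).
3. R. Raz, Fast learning requires good memory: a time-space lower bound for parity learning, arXiv:1602.05161.
4. T. Vidick, P. Wu, Fast learning requires good memory, even quantum memory: a tight time-space lower bound for parity learning, arXiv:2612.45339.
5. Memory and sample complexity of learning parities and Boolean polynomials, arXiv:2612.42478.
6. Y. Dagan, G. Kur, O. Shamir, Space lower bounds for linear prediction in the streaming model, arXiv:1902.03498.
7. V. Sharan, A. Sidford, G. Valiant, Memory-sample tradeoffs for linear regression with small error, arXiv:1904.08544.
8. OpenAI, Memory and precision in noiseless Gaussian regression, preprint, github.com/openai/math (2026).
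9. H. Abelson, Lower bounds on information transfer in distributed computations, *J. ACM*, **27**, No. 2 (1980).
10. R. Jenkinson Alvarez, Prediction is not a sufficient memory state, arXiv:2610.13881.
11. W. Pawłucki, Le théorème de Puiseux pour une application sous-analytique, *Bull. Polish Acad. Sci. Math.*, **32** (1984).
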